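# Scaling laws for LEAPS on lattices: almost-linear cost under strong spatial mixing, and a loss floor from latent heat

Claude

*Autonomous unpublished manuscript*

## Abstract

LEAPS transports samples along an annealing path with jump rates given by a locally equivariant network, and corrects them with importance weights. We study how large this network must be as the lattice grows. Consider bounded nearest-neighbor models on a torus with $d$ sites in dimension $D\ge2$, with strong spatial mixing along the path. This includes the ferromagnetic Ising model at every temperature above the critical one. We construct a convolutional network with bounded rates that solves the Kolmogorov equation at every state to accuracy $2^{-k}$ per site, and has size $\exp(O(k^{1-1/D}\log k))$ per site. With it, event-driven LEAPS reaches an effective sample size tending to one at total expected cost $d^{1+o(1)}$, network evaluations included. Under the non-uniform Exponential Time Hypothesis, the exponent $1-1/D$ is optimal for convolutional networks that take the couplings as input and have bounded PINN loss. Across a phase transition the behavior changes. For homogeneous models, the PINN loss per site of convolutional networks of fixed radius is asymptotically at least the latent heat along the path. For the planar Potts model, the optimal loss converges to exactly this value as the radius grows.

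## 1 Introduction

Importance weights on a lattice deteriorate with its volume, because the log-weight collects an error from each of the $d$ sites. Even for independent coordinates, annealed importance sampling (AIS) compensates with order $d$ sweeps, so one well-weighted sample costs order $d^2$ (Neal, 2001). Learned transport is meant to remove these errors at their source. Whether it improves the dependence on the volume, once the cost of the network is counted, is a central question for neural samplers (Del Debbio et al., 2021; Abbott et al., 2023).

LEAPS (Holderrieth, Albergo and Jaakkola, 2025) makes this question precise for discrete spins. Its log-weight is the time integral of the residual of the Kolmogorov equation, and a locally equivariant network evaluates that residual in one pass. Its authors leave the design of scalable networks open. Keeping the weights accurate calls for a residual per site that is polynomially small in $d$. If the network size grew like a power of the accuracy, the total cost would be $d^{1+c}$, possibly more than that of AIS.

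We show that under a standard mixing condition the size can grow more slowly than every power. Our **main contributions** are:

- Under strong spatial mixing, we construct a locally equivariant convolutional network with nearly deterministic weights, $O(1)$ flips per site and total cost $d^{1+o(1)}$ (Theorem 3.1, Corollary 3.2).
- We show that strong spatial mixing is necessary for such local, bounded-rate transports to exist under all pinnings of spins (Proposition 3.3).
- Under the non-uniform Exponential Time Hypothesis, we show that the exponent in our size bound is optimal for convolutional networks that read the couplings and have bounded PINN loss (Theorem 5.1).
- For homogeneous models, we bound the PINN loss of fixed-radius convolutional networks from below by the latent heat. The bound is asymptotically exact for the planar Potts model (Theorem 6.1).

## 2 Setup and Assumptions

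**Lattice models.** Let $V=(\mathbb Z/L\mathbb Z)^D$ with $D\ge2$, $L\ge3$ and $d=L^D$. We write $|i-j|$ for the $\ell^\infty$ distance and $B_r(\cdot)$ for the sites within distance $r$ of a site or set. A state is $x\in\{1,\dots,q\}^V$, and the **potential** is

$$U=\sum_{i\in V}U^i,\qquad U^i(x)=\sum_{a=1}^D\phi_{i,a}(x_i,x_{i+e_a}),\qquad|\phi_{i,a}|\le b .$$

The **couplings** $\phi_{i,a}$ may contain external fields. The model is **homogeneous** if they do not depend on $i$. The annealing path is $\rho_t=e^{-tU}/Z_t$ for $0\le t\le1$, with **free energy** $F_t=-\log Z_t$. Thus $\partial_tF_t=\mathbb E_tU$.

We write $E_B$ for conditional expectation under $\rho_t$ given the spins outside $B$, and $E_v=E_{\{v\}}$. All single-site conditional probabilities are at least $\kappa=e^{-4Db}/q$.

**LEAPS.** Let $x^{v\to\tau}$ be $x$ with token $\tau$ at site $v$. A function $G_t(\tau,v|x)$ is **locally equivariant** if $G_t(\tau,v|x)=-G_t(x_v,v|x^{v\to\tau})$. It defines a chain that starts from the uniform law $\rho_0$ and jumps from $x$ to $x^{v\to\tau}$ at rate $[G_t(\tau,v|x)]_+$. Its **log-weight** is $A_1=\int_0^1\mathcal K_t(X_t)\,dt$, where

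$$\mathcal K_t(x)=-U(x)+\sum_{v}\sum_{\tau\ne x_v}\Big([G_t(\tau,v|x)]_+-[-G_t(\tau,v|x)]_+\frac{\rho_t(x^{v\to\tau})}{\rho_t(x)}\Big).\tag{1}$$

Reweighting $X_1$ by $e^{A_1}$ gives $\rho_1$ (Holderrieth et al., 2025). The **Kolmogorov forward equation** (KFE) holds exactly when $\mathcal K_t\equiv-\partial_tF_t$.

The $v$-th summand in (1) is annihilated by $E_v$, so $\mathbb E_t\mathcal K_t=-\partial_tF_t$ for every $G$. The **PINN loss** with reference measure $\rho_t$, minimized over the free energy estimate, is therefore

$$\mathcal L(G)=\int_0^1\operatorname{Var}_t(\mathcal K_t)\,dt .$$

**Networks.** A **convolutional network of radius $R$** is a locally equivariant $G$ that applies one rule at every site $v$, to the time and to the spins and couplings in $B_R(v)$. It has **size** at most $S$ if $R\le S$ and, for every $p$, a Boolean circuit with $Sp^{O(1)}$ gates evaluates the rule to within $2^{-p}$. Real inputs are given by their binary digits. Boolean gates can be realized by ReLU units, so $S$ also measures the number of neurons per site.

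**Strong spatial mixing (SSM).** There are $C_0,\gamma>0$ such that, for all $t\in[0,1]$, $P\subset V$, $i\notin P$, tokens $\tau$ and states $x,y$,

$$\big|\rho_t(X_i=\tau\mid x_P)-\rho_t(X_i=\tau\mid y_P)\big|\le C_0e^{-\gamma s},$$

where $s$ is the distance from $i$ to $\{j\in P:x_j\ne y_j\}$.

**Remark 2.1.** SSM holds under Dobrushin's condition. It also holds for the ferromagnetic Ising model with couplings at most $\beta<\beta_c(D)$ and arbitrary bounded fields. Indeed, the influence of a boundary on a spin is largest when there are no fields or pinned spins (Ding, Song and Sun, 2023, Theorem 1.1). In that case it decays exponentially (Aizenman, Barsky and Fernández, 1987).

Under SSM, constants $c,C$ depend only on $D,q,b,C_0,\gamma$.

## 3 LEAPS at Almost-Linear Cost

Our main result holds uniformly over states, so it needs no choice of training distribution.

**Theorem 3.1.** *Fix $D\ge2,q,b,C_0,\gamma$. For every $L$ and $k\ge2$ there is a convolutional network $G^{(k)}$ such that the following hold for every model satisfying SSM.*

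1. *$G^{(k)}$ has radius at most $Ck$ and size at most*
$$S(k)=\exp\big(Ck^{1-1/D}\log k\big).$$
*One deterministic algorithm evaluates it within this bound.*
2. *$|G^{(k)}|\le C$ and $|G^{(k)}-G^*|\le C2^{-k}$, where $G^*$ is locally equivariant and solves the KFE exactly.*
3. *The residual of $G^{(k)}$ satisfies $|\mathcal K_t(x)+\partial_tF_t|\le Cd\,2^{-k}$ for all $t$ and $x$.*

Bounded rates let us simulate the chain without discretizing time.

> **Algorithm 1: Event-driven LEAPS**
> 1. Draw $X_0$ uniformly, and let $\Lambda$ bound $|G|$.
> 2. At each point $t$ of a Poisson process of rate $\Lambda qd$ on $[0,1]$, draw a site $v$, a token $\tau$ and $\xi\in[0,\Lambda]$ uniformly.
> 3. If $\xi<G_t(\tau,v|X_{t-})$, place $\tau$ at $v$.

Below, an arithmetic operation or a random draw counts as one operation.

**Corollary 3.2.** *Assume SSM.*

*(a) Let $0<\varepsilon<1$ and $k=\lceil\log_2(Cd/\varepsilon)\rceil$. With $G^{(k)}$, every trajectory satisfies*
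$$|A_1-\log(Z_1/Z_0)|\le\varepsilon .$$
*Hence every batch has normalized effective sample size at least $e^{-2\varepsilon}$. A trajectory has $O(d)$ flips in expectation. Generating it and computing its log-weight to $O(k)$ digits takes $d\,(d/\varepsilon)^{o(1)}$ expected operations.*

*(b) With $G^*$, we have $X_t\sim\rho_t$ for every $t$, and the weights are constant. The trajectory can be generated exactly in $O(d)$ expected operations.*

The proof is in Appendix B.

A **pinning** of a model is obtained by substituting fixed tokens for some of the spins in $U$. Those spins then become independent and uniform. Pinnings inherit SSM, so Theorem 3.1 applies to all of them. The converse also holds (Appendix C).

**Proposition 3.3.** *Suppose every pinning of a model has an exact single-site solution of the KFE with rates at most $C$. Suppose also that, for every $k\ge2$, each rate at $v$ is within $C2^{-k}$ of a function of the spins in $B_{Ck}(v)$. Then the model satisfies SSM, with constants depending only on $C,D,q,b$.*

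## 4 Design of the Network

**From decompositions to rates.** It suffices to split $U-\mathbb E_tU$ into local pieces, each of conditional mean zero at one site.

**Lemma 4.1.** *Let $E_vh_v=0$ for all $v$, and let $\pi_v(\cdot|x)$ be the conditional law of the spin at $v$ given the others. With $y=x^{v\to\tau}$, set*

$$G_t(\tau,v|x)=\pi_v(\tau|x)\,[h_v(x)-h_v(y)]_+-\pi_v(x_v|x)\,[h_v(y)-h_v(x)]_+ .$$

*Then $G$ is locally equivariant and $\mathcal K_t=-U+\sum_vh_v$.*

*Proof.* Exchanging $x$ and $y$ changes the sign of $G$, since $\pi_v(\cdot|x)=\pi_v(\cdot|y)$. As $\rho_t(y)/\rho_t(x)=\pi_v(\tau|x)/\pi_v(x_v|x)$, the $v$-th summand of (1) equals $\sum_\tau\pi_v(\tau|x)(h_v(x)-h_v(y))=h_v(x)$. ∎

Mean zero on a block of bounded size is just as good.

**Lemma 4.2.** *For $B\subset V$ there are linear operators $T_v^B$, $v\in B$, such that*

$$\sum_{v\in B}T_v^Bg=g-E_Bg,\qquad E_vT_v^Bg=0,\qquad\|T_v^Bg\|_\infty\le2\kappa^{-|B|}\|g\|_\infty .$$

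*The value $T_v^Bg(x)$ uses only the conditional law on $B$ and the values of $g$ at states that agree with $x$ outside $B$.*

*Proof.* Fix the spins outside $B=\{v_1,\dots,v_n\}$, and let $\pi$ denote the conditional law and its marginals. With $P_j=\{v_1,\dots,v_j\}$, put

$$f_j(x)=E_{P_j}g(x)\,\frac{\pi(x_{P_j})\,\pi(x_{B\setminus P_j})}{\pi(x_B)} .$$

Then $f_0=g$ and $f_n=E_Bg$. Summing either $\pi f_{j-1}$ or $\pi f_j$ over $x_{v_j}$ gives $\pi(x_{P_{j-1}})\pi(x_{B\setminus P_j})E_{P_j}g(x)$. So $T^B_{v_j}g=f_{j-1}-f_j$ has the stated properties. ∎

**Decomposing one interaction.** The main step is the following statement.

**Proposition 4.3.** *Assume SSM. There is a constant $r$, and for every $t$ there are functions $g_{o,i}$ and $g^{(k)}_{o,i}$, indexed by $o,i\in V$ and $k\ge2$, such that:*

*(a) $U^o-\mathbb E_tU^o=\sum_ig_{o,i}$ and $E_{B_r(i)}g_{o,i}=0$.*

*(b) $|g_{o,i}|+2^k|g_{o,i}-g^{(k)}_{o,i}|\le Ce^{-c|i-o|}$.*

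*(c) $g_{o,i}^{(k)}=0$ if $|i-o|>Ck$. Otherwise it is computed, with size $S(k)$, from $t$, $i-o$ and the spins and couplings in $B_{Ck}(o)$.*

Appendix A contains the proof, which has three parts.

1. We write $\rho_t$ as a weak perturbation of a shallow autoregressive model. In terms of that model's independent random choices, the system looks as if it were at very high temperature.
2. We expand $U^o-\mathbb E_tU^o$ using two copies of these choices. Each term has mean zero because it is antisymmetric in the copies. This survives the return to spins, since each random choice affects only nearby spins.
3. Accuracy $2^{-k}$ involves $e^{O(k)}$ terms. Each term occupies only $O(k)$ sites, so some grid of walls meets it in $O(k^{1-1/D})$ sites. This lets us sum the terms without listing them.

*Proof of Theorem 3.1.* Put

$$h_v=\sum_{i\in B_r(v)}\sum_{o\in V}T_v^{B_r(i)}g_{o,i},$$

and define $h_v^{(k)}$ from $g_{o,i}^{(k)}$ in the same way. Each block is ordered relative to its center. Both functions are annihilated by $E_v$. By (a), $\sum_vh_v=U-\partial_tF_t$. By (b), $|h_v|+2^k|h_v-h_v^{(k)}|\le C$. Lemma 4.1 now gives $G^*$ and $G^{(k)}$ with properties 2 and 3. By (c), one entry of $G^{(k)}$ needs $k^{O(1)}$ evaluations of the functions $g^{(k)}_{o,i}$, which gives property 1. ∎

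## 5 A Lower Bound on the Size

Since a logarithmic radius suffices, one might hope for a network of polylogarithmic size. This fails even at very high temperature.

We assume the **non-uniform Exponential Time Hypothesis** (ETH): satisfiability of 3-CNF formulas with $M$ clauses has no circuits of size $2^{o(M)}$. Measuring in clauses or in variables is equivalent (Impagliazzo, Paturi and Zane, 2001).

Let $\mathcal C_L$ be the class of models of side $L$ with $q=4$ and all couplings taking values in $\{0,\frac1{8D}\}$. These models satisfy Dobrushin's condition uniformly.

**Theorem 5.1.** *Fix $D\ge2$ and assume non-uniform ETH. There is no sequence of convolutional networks $(G_L)$ of size*
$$\exp\big(o((\log d)^{1-1/D})\big)$$
*such that $\mathcal L(G_L)\le1$ for every model in $\mathcal C_L$.*

The proof is in Appendix D. It places no restriction on the rates or on the training time. Theorem 3.1 attains $\mathcal L\le1$ with size $\exp(O((\log d)^{1-1/D}\log\log d))$, so the two bounds differ only by the factor $\log\log d$ in the exponent.

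## 6 The PINN Objective at a Phase Transition

We now drop SSM and fix a homogeneous model. The concave functions $F_t/d$ converge as $L\to\infty$. Hence $e(t)=\lim_L\mathbb E_tU/d$ exists off a countable set and is nonincreasing. The **latent heat along the path**, in units of $U$ per site, is

$$\ell=\sum_{0<t<1}\big(e(t-)-e(t+)\big).$$

Let $\mathcal L_{R,L}$ be the infimum of $\mathcal L(G)/d$ over all convolutional networks of radius $R\ge1$, with any size and any rates.

**Theorem 6.1.** *(a) For every homogeneous model and every $R$ there is $C_R$ such that every convolutional network of radius $R$ satisfies*

$$\operatorname{Var}_t(\mathcal K_t)\ge\operatorname{Var}_t(U)-C_R\,d\qquad(0\le t\le1,\ L>4R).$$

*Consequently $\liminf_{L\to\infty}\mathcal L_{R,L}\ge\ell$.*

*(b) For the planar Potts model $U=-\beta\sum_{\langle i,j\rangle}\mathbf 1_{x_i=x_j}$ with $q\ge2$ and $\beta>\beta_c=\log(1+\sqrt q)$,*

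$$\lim_{R\to\infty}\limsup_{L\to\infty}\mathcal L_{R,L}=\ell .$$

The proof is in Appendix E. Without transport, the loss per site is the whole energy drop $(\mathbb E_0U-\mathbb E_1U)/d$. Part (b) says that local networks can remove all of the continuous part of this drop and none of the jump. The remaining loss is zero for $q\le4$ (Duminil-Copin, Sidoravicius and Tassion, 2017) and positive for $q\ge5$ (Duminil-Copin et al., 2021).

## 7 Related Work

**Discrete neural samplers.** The weights, the objective and local equivariance are due to Holderrieth et al. (2025). Later locally equivariant architectures include transformers (Ou, Zhang and Li, 2025) and U-nets (Min, Hofgard and Smidt, 2026). He et al. (2026) bound the running time of unlearned annealing by a discrete transport action.

**Local transport.** Lüscher (2010) expands trivializing flows for gauge theories in local terms at strong coupling. Quasi-adiabatic continuation (Hastings and Wen, 2005) is a quantum analogue. The existence of a quasi-local transport is to be expected from the uniform ergodicity of Glauber dynamics under SSM (Stroock and Zegarliński, 1992). The point of Theorem 3.1 is its size: a table for a rule of radius $Ck$ has $\exp(\Theta(k^D))$ entries.

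**Sampling and counting.** Linear-time perfect samplers at a single temperature are known under SSM (Feng, Guo and Yin, 2022; Anand and Jerrum, 2022). They do not return a weight that estimates $Z_1$. Annealing estimates $Z_1$ in time $\tilde O(d^2)$. Anand et al. (2025) reach $\tilde O(d^{2-c})$ on planar lattices, and Chen et al. (2026) obtain such bounds for many other models. The weights in Corollary 3.2 estimate $Z_1$ at lower cost. Our subject, however, is the sampler, for which one equation must be solved at each of the $q^d$ states.

**Techniques.** We use several earlier ideas:

- Olivieri and Picco (1990) turn a mixing condition into a convergent expansion.
- Duplicated variables are a classical device in cluster expansions, and the induction in Appendix A.3 follows Dobrushin (1996).
- Taylor truncation is the method of Barvinok (2016).
- Lemma 4.2 is a signed version of the canonical-path encoding of Jerrum and Sinclair (1989).
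- Lemma A.1 adapts the shifted grids of Baker (1994), which Zbarsky (2019) and Nederlof (2020) used for subexponential exact counting.

## 8 Discussion

Under SSM, locally equivariant networks bring the cost of well-weighted samples down to almost linear in the volume. The result is asymptotic. Its constants are very large and grow as the mixing weakens, and it does not cover paths that reach a critical point. The network is constructed explicitly, and we do not show that gradient descent finds it.

The two lower bounds concern the PINN objective rather than the effective sample size. Theorem 5.1 leaves room for smaller networks tailored to one model. Theorem 6.1 shows that driving the PINN loss per site to zero across a first-order transition requires leaving the class of convolutional networks of bounded radius.

## A Proof of Proposition 4.3

Fix $t$ and $o$, and write $\rho=\rho_t$ and $f=U^o$. All choices are made in coordinates centered at $o$, so the construction commutes with translations.

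### A.1 A weak perturbation of an autoregressive model

Let $m\ge1$ be a constant, chosen in A.2. Color $\mathbb Z/L\mathbb Z$ with at most $2m+1$ colors so that distinct elements within distance $m$ have different colors. To do so, repeat $m+1$ colors periodically and use $m$ extra colors at the seam. Give $V$ the product coloring. Let $\prec$ order the sites by color, breaking ties lexicographically.

Let $\mathrm{pa}(i)=\{j\prec i:|j-i|\le m\}$. All these sites have smaller color than $i$. Define

$$\nu_i(\tau\mid x_{\mathrm{pa}(i)})=\rho\big(X_i=\tau\mid X_{\mathrm{pa}(i)}=x_{\mathrm{pa}(i)},\ X_j=1\text{ for }j\notin B_m(i)\big),$$

and $\nu(x)=\prod_i\nu_i(x_i\mid x_{\mathrm{pa}(i)})$. Each $\nu_i$ is determined by the couplings in $B_{m+1}(i)$.

The chain rule gives $\psi:=\log(\rho/\nu)=\sum_i\psi_i$, where

$$\psi_i(x)=\log\frac{\rho(x_i\mid x_{\prec i})}{\nu_i(x_i\mid x_{\mathrm{pa}(i)})}.$$

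By SSM, the numerator and the denominator are both within $C_0e^{-\gamma m}$ of $\rho(x_i\mid x_{\mathrm{pa}(i)})$. Both are at least $\kappa$, so $|\psi_i|\le Ce^{-\gamma m}$. If $|i-j|>m$, changing $x_j$ leaves the denominator fixed and changes $\psi_i$ by at most $Ce^{-\gamma|i-j|}$. Changing one spin therefore changes $\psi$ by at most $Cm^De^{-\gamma m}$, with $C$ independent of $m$.

Pass from the all-ones state to $x$ one site at a time, in the order $\prec$. Call the increment of $\psi$ at site $j$ $\log(1+\Phi_j(x))$. Up to a constant, $\psi=-tU-\sum_i\log\nu_i$, so $\Phi_j$ depends only on the spins in $B_{2m}(j)$. For large $m$ we obtain

$$\rho(x)\propto\nu(x)\prod_j(1+\Phi_j(x)),\qquad|\Phi_j|\le\delta:=Cm^De^{-\gamma m}.\tag{2}$$

### A.2 Independent variables

Let $\omega_i$ be a random table with one entry $\omega_i(\eta)\sim\nu_i(\cdot\mid\eta)$ for each configuration $\eta$ of $\mathrm{pa}(i)$. All entries of all tables are independent, and $\mathbf E$ denotes their expectation. The recursion $X_i=\omega_i(X_{\mathrm{pa}(i)})$ defines $X=X(\omega)\sim\nu$.

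Put $r=m(2m+1)^D+2m$ and $\Delta=(4r+1)^D$. We use two facts.

- **(F1)** $X_j$ and $\Phi_j(X)$ depend only on the tables in $B_r(j)$, and $f(X)$ only on those in $B_r(o)$. This holds because colors decrease along chains of parents.
- **(F2)** Given $X=x$, the tables remain independent. This holds because $\{X=x\}=\bigcap_i\{\omega_i(x_{\mathrm{pa}(i)})=x_i\}$.

Since $\Delta$ is polynomial in $m$, we can fix $m$ so that $\delta\le1/(100\Delta^2)$.

Call two sites *linked* if their distance is at most $2r$. Connectedness below refers to this graph. A site lies in at most $(e\Delta)^n$ connected sets of size $n$.

### A.3 Ratios of partition functions

For complex $|u|\le2$ and $P\subset V$, put

$$W_P(x)=\prod_{j\in P}(1+u\Phi_j(x)),\qquad z_P=\mathbf E\,W_P(X).$$

We claim that

$$z_P\ne0,\qquad\Big|\frac{z_P}{z_{P\setminus j}}-1\Big|\le\frac1{2\Delta}\quad(j\in P).\tag{3}$$

We induct on $|P|$, starting from $z_\emptyset=1$. Expand the product, and group the terms containing $\Phi_j$ by the connected component $H$ of $j$. By (F1),

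$$\frac{z_P}{z_{P\setminus j}}=1+\sum_{\substack{j\in H\subset P\\H\text{ connected}}}u^{|H|}\,\mathbf E\Big[\prod_{l\in H}\Phi_l(X)\Big]\frac{z_{P\setminus B_{2r}(H)}}{z_{P\setminus j}}.\tag{4}$$

By induction, the last ratio has modulus at most $(1-\frac1{2\Delta})^{-\Delta|H|}\le2^{|H|}$. The sum is thus at most $\sum_{n\ge1}(4e\Delta\delta)^n\le\frac1{2\Delta}$ in modulus, which proves (3).

The last ratio in (4) is a product of reciprocals of ratios $z_{P'}/z_{P'\setminus j'}$ with $|j'-j|\le2r|H|$. Induction on $n$ therefore gives a third fact.

- **(F3)** Modulo $u^{n+1}$, the ratio $z_P/z_{P\setminus j}$ involves only the $\Phi_l$ with $|l-j|\le2rn$.

### A.4 Expansion with two copies

Let $\omega'$ be an independent copy of $\omega$, with expectation $\mathbf E'$, and let $X'=X(\omega')$. Put

$$\Psi_j=(1+u\Phi_j(X))(1+u\Phi_j(X'))-1 .$$

Then $|\Psi_j|\le5\delta$, and $u$ divides $\Psi_j$.

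A *cluster* is a set $\Gamma$, possibly empty, for which $\Gamma\cup\{o\}$ is connected. Define

$$\Gamma^+=B_{2r}(\Gamma\cup\{o\}),\qquad a_\Gamma(\omega)=\mathbf E'\Big[(f(X)-f(X'))\prod_{j\in\Gamma}\Psi_j\Big].$$

The function $a_\Gamma$ depends only on the tables in $B_r(\Gamma\cup\{o\})$, and $W_{V\setminus\Gamma^+}(X)$ depends on none of these. Exchanging the two copies shows that $\mathbf Ea_\Gamma=0$.

Expand $W_V(X)W_V(X')=\prod_j(1+\Psi_j)$, and group terms by the set $\Gamma$ of selected sites connected to $o$. Multiply by $f(X)-f(X')$, apply $\mathbf E'$ and divide by $z_V$. This gives

$$W_V(X)\Big(f(X)-\frac{\mathbf E[W_Vf]}{z_V}\Big)=\sum_\Gamma\frac{z_{V\setminus\Gamma^+}}{z_V}\,W_{V\setminus\Gamma^+}(X)\,a_\Gamma(\omega).\tag{5}$$

Let $\mathbf E_{\prec i}$ and $\mathbf E_{\preceq i}$ integrate out the indicated tables, and set

$$a_{\Gamma,i}=(\mathbf E_{\prec i}-\mathbf E_{\preceq i})\,a_\Gamma .$$

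Then $\sum_ia_{\Gamma,i}=a_\Gamma$, and $a_{\Gamma,i}$ has mean zero in $\omega_i$. It vanishes unless $i\in B_r(\Gamma\cup\{o\})$. Define

$$g_i(x;u)=\sum_\Gamma\frac{z_{V\setminus\Gamma^+}}{z_V}\,\frac{\mathbf E[a_{\Gamma,i}\mid X=x]}{W_{\Gamma^+}(x)},\qquad g_{o,i}=g_i(\cdot\,;1).\tag{6}$$

*Proof of (a).* Take $u=1$. By (2), $\mathbf E[W_Vf]/z_V=\mathbb E_tf$. Conditioning (5) on $X=x$ and dividing by $W_V(x)$ gives $\sum_ig_{o,i}=f-\mathbb E_tf$.

Next, let $\theta$ depend only on the spins outside $B_r(i)$. Then

$$\mathbb E_t[\theta g_{o,i}]=\sum_\Gamma\frac{z_{V\setminus\Gamma^+}}{z_V^2}\,\mathbf E\big[\theta(X)\,W_{V\setminus\Gamma^+}(X)\,a_{\Gamma,i}\big].$$

Whenever $a_{\Gamma,i}\not\equiv0$, the other two factors in the expectation do not depend on $\omega_i$. Every term therefore vanishes, so $E_{B_r(i)}g_{o,i}=0$.

*Proof of (b).* Let $|\Gamma|=n$, so that $|\Gamma^+|\le\Delta(n+1)$. By (2) and (3), both $|z_{V\setminus\Gamma^+}/z_V|$ and $1/|W_{\Gamma^+}|$ are at most $2^{n+1}$. Also $|a_{\Gamma,i}|\le4\|f\|_\infty(5\delta)^n$.

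There are at most $2(e\Delta)^{n+1}$ clusters of size $n$. Together they contribute at most $C(20e\Delta\delta)^n\le C2^{-n}$ to (6), and they contribute nothing unless $|i-o|\le r(2n+1)$. Hence $g_i(x;\cdot)$ is analytic on $|u|\le2$ and bounded there by $Ce^{-c|i-o|}$.

Define $g^{(k)}_{o,i}$ as its Taylor polynomial of degree $k$ about $0$, evaluated at $u=1$. Cauchy's estimate gives (b).

### A.5 Evaluation

**Lemma A.1.** *Let $D\ge2$ and $s\ge1$ be constants, and let $K\ge2$. Label a box in $\mathbb Z^D$ of side $K^{O(1)}$ from an alphabet of size $K^{O(1)}$ that contains a blank. Suppose each site carries a factor, with values in a commutative ring, that depends on the labels within distance $s$. Then the sum of the products of all factors, over labelings with at most $K$ nonblank sites, can be computed with $\exp(O(K^{1-1/D}\log K))$ ring operations.*

*Proof.* Let $n=\lceil K^{1/D}\rceil$. For $0\le a<n$, let wall $a$ consist of the sites having some coordinate $c$ with $\lfloor c/2s\rfloor\equiv a\pmod n$. A site lies in at most $D$ walls. So if wall $a$ contains $N_a$ nonblank sites, then $\min_aN_a\le DK/n$.

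For each $a$, enumerate the $K^{O(K/n)}$ labelings of wall $a$ with at most $DK/n$ nonblank sites. The rest of the box splits into cells of side $O(n)$, and no factor involves two cells. Sum over each cell by a transfer matrix on slabs of thickness $2s$. This matrix has $K^{O(n^{D-1})}$ states.

During this computation, record $N_0,\dots,N_{n-1}$ and the total number of nonblank sites by $n+1$ formal variables, each truncated at degree $K$. This multiplies the cost by $K^{O(n)}$. Finally, keep only the monomials for which $a$ is the first minimizer of $N_a$. Each labeling is then counted exactly once. The bound follows because $K/n$, $n^{D-1}$ and $n$ are all $O(K^{1-1/D})$. ∎

The lemma also holds on a torus of side $K^{O(1)}$. Interleaving the two halves of each coordinate cycle turns the torus into a box and at most doubles $s$.

*Proof of (c).* We work modulo $u^{k+1}$. Only clusters with $|\Gamma|\le k$ contribute, so $g^{(k)}_{o,i}=0$ for $|i-o|>r(2k+1)$. By (F3), we may set $\Phi_j=0$ outside $B_{2r(k+1)}(o)$. This proves locality.

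By (F2), $\mathbf E[a_{\Gamma,i}\mid X=x]$ is the difference of the means of $a_\Gamma$ under two product laws $p$. The first gives the tables $j\prec i$ their original law and the others their law given $X=x$. The second does the same with $j\preceq i$. After expanding $z_{V\setminus\Gamma^+}$, we see that $z_Vg_i$ is a difference of two sums of the form

$$\sum_\Gamma\sum_{Y\subset V\setminus\Gamma^+}\frac1{W_{\Gamma^+}(x)}\,\mathbf E_{\omega\sim p}\,\mathbf E'\Big[(f(X)-f(X'))\prod_{j\in\Gamma}\Psi_j\prod_{j\in Y}u\Phi_j(X')\Big].\tag{7}$$

Only terms with $|\Gamma|+|Y|\le k$ survive. Write out the expectations, and encode each resulting term by giving a site the following data:

- its membership in $\Gamma$ or $Y$;
- if it lies in $\Gamma\cup\{o\}$, its graph distance from $o$ within that set;
- if it lies in $B_r(\Gamma\cup Y\cup\{o\})$, its two tables.

All other sites are blank. There are $O(k)$ possible labels and $O(k)$ nonblank sites.

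Validity of a labeling is a local condition of range $2r$. For connectedness, require that $o$ has distance label $0$, and that every other site of $\Gamma$ has label one more than the least label among the other sites linked to it. This has exactly one solution if $\Gamma\cup\{o\}$ is connected, and none otherwise. The table probabilities and all factors in (7) also have range at most $2r$.

Lemma A.1 over $\mathbb R[u]/(u^{k+1})$ therefore computes (7). It computes $z_V$ in the same way. Since $z_V$ has constant term one, $1/z_V=\sum_{j\le k}(1-z_V)^j$ in this ring.

It remains to count bits. Call the values of $f$, $\nu_j$ and $\Phi_j$ the *local data*. Every intermediate coefficient above is a polynomial in the local data, of degree $k^{O(1)}$, whose integer coefficients have total modulus $\exp(k^{O(1)})$. Round the data to $p+k^{O(1)}$ bits and then compute exactly. The error is at most $2^{-p}$, and all numbers have $(kp)^{O(1)}$ bits. ∎

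## B Proof of Corollary 3.2

(a) Integrating property 3 of Theorem 3.1 along a trajectory gives the bound on $A_1$. Any two weights then have ratio at most $e^{2\varepsilon}$, which bounds the effective sample size. Algorithm 1 has $O(d)$ expected events, and each needs one entry of $G^{(k)}$.

The log-weight is

$$A_1=\sum_v\int_0^1(h_v^{(k)}-U^v)(X_t)\,dt .$$

The $v$-th integrand is affected only by flips in $B_{Ck}(v)$. So we need $dk^{O(1)}$ integrals in expectation, each with the spins held fixed.

The local data and the coefficients of $T_v^{B_r(i)}$ are fixed rational functions of boundedly many couplings and exponentials $e^{-t\phi}$. Their denominators are bounded below for $t\in[0,1]$. They are thus analytic and bounded in a fixed complex neighborhood of $[0,1]$. By the last paragraph of Appendix A, $h_v^{(k)}$ is analytic there and bounded by $\exp(k^{O(1)})$. Chebyshev interpolation with $k^{O(1)}$ nodes gives each integral to $O(k)$ digits. The total cost is $dk^{O(1)}S(k)=d\,(d/\varepsilon)^{o(1)}$.

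(b) The marginals and the weights follow from the KFE. To run Algorithm 1, evaluate $G^{(k)}$ to within $2^{-k}$ for $k=2,3,\dots$, until the error bound decides whether $\xi<G^*$. Stage $k$ is reached with probability at most $C2^{-k}$. The expected cost of one event is at most $C\sum_k2^{-k}k^{O(1)}S(k)<\infty$. ∎

## C Proof of Proposition 3.3

Fix a pinning. For the rate $Q$ of placing $\tau$ at $v$, let $Q_k$ be its minimum over the spins outside $B_{Ck}(v)$ for $k\ge2$, and let $Q_1=0$. Then $Q=\sum_{k\ge2}(Q_k-Q_{k-1})$, with $0\le Q_k-Q_{k-1}\le C'2^{-k}$. We can thus generate the chain by thinning independent Poisson clocks indexed by $(v,\tau,k)$. Such a clock has rate $C'2^{-k}$ and inspects only $B_{Ck}(v)$.

Trace the dependence of $X_t(i)$ backward through the rings of these clocks. Give a backward path the weight $e^{c\lambda}$, where $\lambda$ is the sum of the inspection radii along it. For small $c$, the expected total weight of all paths is at most

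$$\exp\Big(\sum_kqC'2^{-k}(2Ck+1)^De^{cCk}\Big)<\infty .$$

So, outside an event of probability $O(e^{-cs})$, the spin $X_t(i)$ is determined by the clocks and initial spins in $B_s(i)$. These are independent across sites. Hence indicators of the spins at $i$ and $j$ have covariance $O(e^{-c|i-j|/2})$.

Now pin $P\setminus\{j\}$ and divide this covariance by the probability of the spin at $j$, which is at least $\kappa$. This shows that changing $x_j$ changes $\rho_t(X_i=\tau\mid x_P)$ by $O(e^{-c|i-j|/2})$. Changing the disagreeing sites one at a time and summing gives SSM. ∎

## D Proof of Theorem 5.1

Suppose such networks exist, and write $b=1/(8D)$. We use them to decide a formula with $M$ clauses.

**Encoding.** Take a $(D-1)$-dimensional grid of side $O(M^{1/(D-1)})$ with at least $3M$ sites. Place the literal occurrences along a Hamiltonian path, once grouped by variable and once grouped by clause. On a grid of fixed dimension, every permutation is a product of a number of matchings linear in the side length (Alon, Chung and Graham, 1994).

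Stack one layer for the first arrangement, one for each matching, and one for the second arrangement. A token is a pair of bits, called input and output. Impose these constraints:

- In the first layer, consecutive occurrences of a variable have equal outputs.
- In later layers, each input equals the output of the site beneath it.
- In a matching layer, matched sites output each other's inputs, and unmatched sites output their own.
- In the last layer, the outputs of a clause hold the running OR of its literals, and the last of them is one.

Every constraint can be placed on an edge. The constraints fit in a cube of side $s$ with $n=s^D=O(M^{D/(D-1)})$ sites. They are satisfiable exactly when the formula is.

Give each violated edge energy $b$, and all other edges energy zero. Let $a_j$ count the states of the cube with $j$ violated edges, and put $P(z)=\sum_ja_jz^j$. Then $\deg P\le Dn$ and $P(1)=4^n$. We must decide whether $a_0>0$.

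**Moving to a small torus.** Let $C_1$ be a large constant. Choose a multiple $L$ of $s$ with $e^{C_1n}\le d\le e^{2C_1n}$, and tile the torus with noninteracting copies of the cube. The network $G_L$ has size $2^{o(M)}$, so its radius $R\ge1$ is also $2^{o(M)}$.

Apply the same rule on a tiled torus of side $L'$, a multiple of $s$ between $8(R+s)$ and $9(R+s)$. This torus has $d'=2^{o(M)}$ sites.

On either torus, $\mathcal K_t$ is a sum of terms of radius $R$. Terms at distance greater than $2R+s$ are independent. Closer pairs have the same joint law on both tori. The variance per site is therefore the same, and the loss on the small torus is at most $d'/d$.

**Reading off the mean energy.** On the small torus,

$$\mathbb E_t\mathcal K_t=-\frac{bd'}{n}\,\frac{zP'(z)}{P(z)},\qquad z=e^{-bt}.$$

Let $J$ be a power of two in $(2Dn,4Dn]$. For $1\le j\le J$, draw $t_j$ uniformly from $[\frac{2j-1}{2J},\frac{2j}{2J}]$ and draw a state from $\rho_{t_j}$. By Dobrushin's condition, Glauber dynamics does this to total variation $1/(100J)$ in time polynomial in $d'$. Evaluate $\mathcal K_{t_j}$ at the state.

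For exact samples, each mean squared deviation from $\mathbb E_{t_j}\mathcal K_{t_j}$ is at most $2Jd'/d$. By Markov's inequality, for large $M$ and with probability at least $2/3$, we obtain numbers $y_j$ with

$$\Big|y_j-\frac{z_jP'(z_j)}{P(z_j)}\Big|\le\eta:=e^{-C_1n/3}\qquad(1\le j\le J).$$

Here $z_j$ is $e^{-bt_j}$ rounded to $O(n)$ bits, and rounding errors are absorbed in $\eta$.

**Decoding.** By linear programming, find $\tilde P$ of degree at most $Dn$, with nonnegative coefficients, such that

$$\tilde P(1)=4^n,\qquad|z_j\tilde P'(z_j)-y_j\tilde P(z_j)|\le\eta4^n\quad\text{for all }j.$$

The polynomial $P$ is feasible. The polynomial $w=\tilde P'P-P'\tilde P$ has degree less than $J$ and satisfies $|w(z_j)|\le\eta e^{O(n)}$. From here on, implied constants do not depend on $C_1$.

Since $|z_j-z_l|\ge c|j-l|/J$, the Lagrange denominators are at least $(c/J)^{J-1}(j-1)!\,(J-j)!\ge e^{-O(n)}$ in modulus. So all coefficients of $w$ have modulus at most $\eta e^{O(n)}$.

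On $[e^{-b},1]$ we have $P\ge e^{-O(n)}$ and $(\tilde P/P)'=w/P^2$. Integrating from $z=1$ gives $|\tilde P-P|\le\eta e^{O(n)}$ on this interval. A second interpolation gives a bound of the same form on the coefficients of $\tilde P-P$. For large $C_1$ it is below $1/2$, so rounding recovers $a_0$.

The procedure is a randomized circuit of size $2^{o(M)}$. There are $2^{O(M\log M)}$ formulas, so we can amplify the success probability and fix the random bits at polynomial extra cost. This contradicts non-uniform ETH. ∎

## E Proof of Theorem 6.1

### E.1 The lower bound

Constants in this subsection depend on the model and on $R$, but not on $L$ or $t$.

Let $\mathcal F$ be the space of functions of the spins in $B_R(0)$. For $w\in\mathcal F$, let $\mathsf Sw$ be the sum of its $d$ translates. Let $\lambda(w)$ be the largest change of $\mathsf Sw$ under a change of one spin, and put

$$\|w\|=|w(1,\dots,1)|+\lambda(w).$$

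This seminorm does not depend on $L>4R$, and $|\mathsf Sw|\le d\|w\|$. Let $\bar{\mathcal F}$ be the finite-dimensional quotient by its null space, equipped with any inner product. The map $\mathsf S$ is well defined on $\bar{\mathcal F}$.

Define $M_t:\mathcal F\to\bar{\mathcal F}$ by $M_tw=w-E_{\{0\}}w$. It is real-analytic in $t$ and independent of $L$. By (1), every convolutional network of radius $R$ has $\mathcal K_t=-U+\mathsf Sw$ for some $w\in\operatorname{ran}M_t$.

**Covariance.** The rank of $M_t$ might drop exactly at a transition, so we avoid inverting it. By Rellich's theorem, the symmetric analytic family $M_tM_t^{\mathsf T}$ has analytic eigenvalues and eigenvectors. Let $\Pi_t$ project onto the branches whose eigenvalue is not identically zero. Then $\Pi_t$ is analytic. Its range contains $\operatorname{ran}M_t$, with equality for all but finitely many $t\in[0,1]$.

By continuity, $\mathbb E_t[\mathsf S\Pi_tw]=0$ for all $t$ and all $w\in\bar{\mathcal F}$. Differentiating in $t$ gives $\operatorname{Cov}_t(U,\mathsf S\Pi_tw)=\mathbb E_t[\mathsf S\Pi_t'w]$. Hence

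$$|\operatorname{Cov}_t(U,\mathsf Sw)|\le Cd\|w\|\qquad(w\in\operatorname{ran}M_t).\tag{8}$$

**Variance.** For such $w$ we have $\mathbb E_t\mathsf Sw=0$. This forces $|w(1,\dots,1)|\le\lambda(w)$, so $\|w\|\le2\lambda(w)$.

Choose at least $cd$ sites at mutual distance greater than $2R$, and condition on all other spins. Then $\mathsf Sw$ is a constant plus independent terms, one for each chosen site. With probability at least $c$, the spins around a given chosen site form a pattern attaining $\lambda(w)$. Its term then has variance at least $\kappa^2\lambda(w)^2$. Therefore

$$\operatorname{Var}_t(\mathsf Sw)\ge cd\|w\|^2.\tag{9}$$

Together, (8) and (9) give

$$\operatorname{Var}_t(\mathcal K_t)\ge\operatorname{Var}_t(U)-2Cd\|w\|+cd\|w\|^2\ge\operatorname{Var}_t(U)-C_Rd .$$

Take finitely many jump points of $e$, and surround them by short disjoint intervals with endpoints at which $e$ is defined. Since $\operatorname{Var}_t(U)=-\partial_t\mathbb E_tU$, integrating over these intervals bounds $\liminf_L\mathcal L_{R,L}$ below by the sum of the chosen jumps minus $C_R$ times the total length. Shrink the intervals, and then exhaust the jumps. This proves (a).

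### E.2 The upper bound

Let $t_c=\beta_c/\beta$ and fix a small $\eta>0$. Constants in this subsection depend on $q,\beta,\eta$. Call a function *symmetric* if it is invariant under permutations of the tokens.

**Lemma E.1.** *Let $|t-t_c|\ge\eta$ and $s\le L/4$. If $f$ is symmetric and depends on the spins in $B_{s/8}(0)$, and $g$ depends on the spins outside $B_s(0)$, then*

$$|\operatorname{Cov}_t(f,g)|\le Ce^{-cs}\|f\|_\infty\|g\|_\infty .$$

*Proof.* We may assume $s$ is large. Generate the spins by coloring the clusters of a random-cluster configuration $\zeta$ independently. We use two known results:

- Below the critical point, the wired measure on a box of radius $n$ connects the center to the boundary with probability at most $e^{-cn}$ (Duminil-Copin, Raoufi and Tassion, 2019).
- The planar critical point is self-dual (Beffara and Duminil-Copin, 2012). So above it, the same bound holds for dual connections under the free measure.

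By monotonicity, both bounds are uniform in $|t-t_c|\ge\eta$ and in the boundary condition.

Consider the annuli $B_{s/4}\setminus B_{s/8}$ and $B_s\setminus B_{s/2}$. With probability at least $1-Ce^{-cs}$, each contains a surrounding circuit, which is dual-open if $t<t_c$ and open if $t>t_c$. On this event:

- $\mathbb E[f\mid\zeta]$ agrees with a fixed function of the edges in $B_{s/4}$.
- $\mathbb E[g\mid\zeta]$ agrees with a fixed function of the edges outside $B_{s/2}$.
- At most one cluster meets both supports. Since $f$ is symmetric, $\mathbb E[fg\mid\zeta]=\mathbb E[f\mid\zeta]\,\mathbb E[g\mid\zeta]$.

It remains to decorrelate the two edge functions. Condition on the edges outside $B_{s/2}$. If $t<t_c$, couple the inside monotonically with the wired measure, exploring the boundary cluster of the wired configuration first. If $t>t_c$, do the same for the dual configurations. The coupled configurations agree on $B_{s/4}$ unless the explored cluster reaches that box, which has probability at most $Ce^{-cs}$. This proves the lemma. ∎

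For $|t-t_c|<\eta$, take $G_t=0$. Choose $\eta$ so that $e$ is defined at $t_c\pm\eta$. As $L\to\infty$, these times contribute $e(t_c-\eta)-e(t_c+\eta)$ to the loss per site.

At all other times, fix $n\ge8$ and apply Lemma 4.1 to

$$h_v=\sum_{o\in B_n(v)}T_v^{B_n(o)}U^o .$$

This gives a convolutional network of radius $2n+1$ with $\mathcal K_t=-\sum_og_o$, where $g_o=E_{B_n(o)}U^o$. Each $g_o$ is bounded and symmetric, and depends only on the spins in $B_{n+1}(o)\setminus B_n(o)$.

For large $L$, Lemma E.1 gives

$$\operatorname{Var}_t(g_o)=\operatorname{Cov}_t(U^o,g_o)\le Ce^{-cn}.$$

It also gives $|\operatorname{Cov}_t(g_o,g_{o'})|\le Ce^{-c|o-o'|}$ whenever $|o-o'|\ge20n$. For closer pairs we use Cauchy–Schwarz. Summing yields $\operatorname{Var}_t(\mathcal K_t)\le Cdn^2e^{-cn}$. Hence, for $R\ge2n+1$,

$$\limsup_{L\to\infty}\mathcal L_{R,L}\le e(t_c-\eta)-e(t_c+\eta)+Cn^2e^{-cn}.$$

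Let $n\to\infty$ and then $\eta\to0$. The right side tends to the jump of $e$ at $t_c$, which is at most $\ell$. Together with (a), this proves (b). ∎
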